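\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\setlist[itemize]{label=--}
\setlist[enumerate]{label=(\arabic*)}

\newcommand{\reach}{\mathsf{Reach}}
\newcommand{\petri}{\mathsf{Petri}}
\newcommand{\clique}{\mathsf{CLIQUE}}
\newcommand{\nclique}{\mathsf{NCLIQUE}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cx}{\mathsf{x}}
\newcommand{\cy}{\mathsf{y}}
\newcommand{\cz}{\mathsf{z}}
\newcommand{\cd}{\mathsf{d}}
\newcommand{\ct}{\mathsf{t}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\pe}{\mathrel{{+}{=}}}
\newcommand{\me}{\mathrel{{-}{=}}}
\newcommand{\Loop}[1]{\mathbf{loop}\,\{#1\}}
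\newcommand{\Chk}{\mathbf{check}\ }
\newcommand{\Test}{\mathbf{test}\ }
\newcommand{\Sim}{\operatorname{Sim}}

\title{\bfseries Tight congested clique bounds for\\ reachability with counters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The \emph{congested clique} has decision problems of every round complexity up to $n/\log n$, but the known examples come from counting arguments and are defined only in order to be hard. We prove unconditional, tight bounds for two classical problems: reachability in a Petri net, and reachability in a directed graph whose arcs change six non-negative counters by $-1$, $0$ or $1$.
\begin{itemize}
\item \emph{Round complexity:} Both problems take $\Theta(n/\log n)$ rounds for deterministic, randomised and nondeterministic algorithms. Bounding the out-degree in the second problem gives an example for every level of the time hierarchy of Korhonen and Suomela.
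\item \emph{Nondeterminism:} For out-degree bounds between $\omega(1)$ and $o(n)$, and messages of exactly $\lceil\log_2 n\rceil$ bits, we determine the leading constants. Nondeterminism saves a factor of $2+o(1)$, and the $O(Tn\log n)$-bit labels of the normal form for $T$-round algorithms cannot be shortened without losing rounds.
\item \emph{Alternation:} On every level $k\ge2$ of the constant-round decision hierarchy, both problems need labels of $\Omega(n^2)$ bits. This is the size at which the hierarchy is known to collapse.
\end{itemize}
The lower bounds allow unlimited local computation. They adapt the diagonal method of Stockmeyer and Meyer and rely on the very high centralised complexity of the two problems, so they give no bounds for problems in NP.
\end{abstract}

\section{Introduction}

\paragraph{The congested clique.}
In the congested clique, $n$ processors solve a problem on an $n$-node graph. Each processor represents one node and initially sees the edges at that node. In one round, every pair of processors can exchange about $\log n$ bits, and computation between rounds is free. Hence $O(n/\log n)$ rounds suffice to give everyone the whole graph, and to decide any decidable property of it.

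Korhonen and Suomela~\cite{KS} developed a structural theory of decision problems in this model. They proved time hierarchy theorems, gave a normal form for nondeterministic algorithms, and studied alternation with short and with long labels. Their separations use languages defined by searching for the first function that has no fast protocol. They regarded a lower bound for a specific problem as out of reach, unless it is forced by the size of the input or output. The reason for this view is that clique lower bounds imply circuit lower bounds~\cite{DKO}.

\paragraph{Reachability with counters.}
We show that their time hierarchies and their separation from the logarithmic decision hierarchy are witnessed by one familiar graph problem. The same problem shows that their two bounds on label size are optimal.
\begin{quote}
$\reach$: Given a directed graph with arc weights in $\{-1,0,1\}^6$, is there a walk from node $1$ to node $2$ of total weight zero, all of whose prefixes have non-negative weight in every coordinate?
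\end{quote}
This is the reachability problem for unary six-dimensional \emph{vector addition systems with states} (VASS). We write $\reach_\Delta$ for its restriction to graphs of out-degree at most $\Delta=\Delta(n)$, where $2\le\Delta\le n-1$. We also consider $\petri$, the reachability problem for Petri nets, in which each place and each transition is a node. Throughout the paper,
\[ \rho=\rho(n)=\frac{\Delta\log(2n/\Delta)}{\log n}\,. \]
Up to a constant factor, this is the time in which a node can broadcast its outgoing arcs. We call $\Delta$ \emph{moderate} if $\Delta\to\infty$ and $\Delta=o(n)$.

\subsection{Results: round complexity}

We prove that broadcasting the input is optimal. The deterministic and randomised complexity of $\reach_\Delta$ is $\Theta(\rho)$, and that of $\reach$ and $\petri$ is $\Theta(n/\log n)$. For moderate $\Delta$ and messages of exactly $\lceil\log n\rceil$ bits, the complexity of $\reach_\Delta$ is
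\[ (1+o(1))\,\rho \]
(Theorem~\ref{thm:rounds}). To our knowledge, these are the first unconditional super-constant lower bounds for natural decision problems on graphs in the unicast congested clique.

The results are consistent with the circuit barrier. Strong circuit lower bounds are open for problems in NP, but they have long been known for some natural problems of very high complexity~\cite{SM}. We follow the same plan: define a hard function by diagonalisation, and embed it in the natural problem.

High centralised complexity alone does not suffice for this. The problem $\reach_2$ is equivalent to $\reach$ under polynomial-time reductions, yet it takes $O(1)$ rounds. We need an embedding that stores $\Omega(n^2)$ bits on $n$ nodes. For the leading constants, it must use a $1-o(1)$ fraction of the information that a graph of out-degree $\Delta$ can hold.

\subsection{Results: nondeterminism and alternation}

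\paragraph{Nondeterministic algorithms.}
The asymptotic bounds above also hold for nondeterministic algorithms, whatever their label size. For every computable $T$ with $1\le T=O(n/\log n)$, some $\reach_\Delta$ can therefore be solved in $O(T)$ deterministic rounds but not in $o(T)$ nondeterministic rounds (Corollary~\ref{cor:hierarchy}).

The leading constant does change. For moderate $\Delta$, the nondeterministic complexity is
\[ T=\bigl(\tfrac12+o(1)\bigr)\rho\,, \]
and every algorithm that is this fast has labels of $(1-o(1))\,Tn\log n$ bits (Theorem~\ref{thm:nondet}). Thus no transformation that preserves the running time can improve on the $O(Tn\log n)$ labels of the normal form in~\cite[Theorem~3]{KS}. Since the gap is a constant factor, it does not separate $\clique(1)$ from $\nclique(1)$.

\paragraph{Alternating algorithms.}
In constant rounds, two quantifiers over $O(n^2)$-bit labels decide every problem, while some problem escapes any constant number of quantifiers over $O(n\log n)$-bit labels~\cite[Theorems~7 and~8]{KS}. We show that $\reach$ and $\petri$ escape any constant number of quantifiers over $o(n^2)$-bit labels. More generally, if $\Delta\to\infty$, the label size needed for $\reach_\Delta$ is $\Theta(\rho\,n\log n)$ on every level $k\ge2$ (Theorem~\ref{thm:alt}).

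\section{Related work}

\paragraph{Lower bounds for the congested clique.}
Drucker et al.~\cite{DKO} and Applebaum et al.~\cite{AKPR} counted protocols to show that most functions are hard. Korhonen and Suomela~\cite{KS} made such functions computable by choosing the lexicographically first one. Our Lemma~\ref{lem:hard} is a version of these arguments. Montealegre et al.~\cite{MPRT} used counting to obtain small graph classes that are hard to recognise in one round.

For concrete problems, polynomial lower bounds are known when the output is large, as in triangle listing~\cite{ILG,PRS}, and when nodes can only broadcast~\cite{DKO}. For a problem with small output, Robinson~\cite{Rob} proved that a minimum spanning tree cannot be computed in a single round with $O(\log n)$-bit messages.

\paragraph{Circuit lower bounds for decidable theories.}
Stockmeyer and Meyer~\cite{SM} proved an exponential circuit lower bound for the weak monadic second-order theory of one successor, in a result dating from 1974. Ehrenfeucht~\cite{Ehr} gave a related argument. They describe a function of high circuit complexity inside the theory, and our overall strategy is theirs. One could obtain a clique lower bound by writing their formulas into an adjacency matrix, but the graph would then serve only as storage. Our contribution is to treat problems whose natural input is the graph, and to do so tightly enough to determine round complexities and label sizes.

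\paragraph{Vector addition systems.}
Reachability in Petri nets and VASS is decidable~\cite{Mayr}. It is not elementary~\cite{CLLLM}, and in unbounded dimension it is Ackermann-hard~\cite{CO21,Ler}. Tower-hardness for unary VASS was shown in dimension eight~\cite{CO22} and recently in dimension six~\cite{Dim}. We claim no new centralised hardness result.

We do give a full proof of the zero-test elimination that we use, because we need the number of nodes to stay linear in the presence of quadratically many arcs. Its ingredients are known. They are the multiplication triples of~\cite{CLLLM}, the test for several counters of~\cite{CO21,Las}, and the controlling counter of~\cite{CO21}; see~\cite{CO22} for an exposition. Amplification by repeatedly dividing a counter appears in~\cite{CJLLO}.

\section{Preliminaries}

\paragraph{The model.}
Logarithms are in base two. The nodes are $1,\dots,n$, and in each round every node sends a string of $b=\lceil\log n\rceil$ bits to every other node. The strings may differ between recipients. A deterministic algorithm must leave the correct answer at all nodes. A randomised algorithm may use private and shared coins, runs for a fixed number of rounds, and must succeed with probability at least $2/3$ on each input.

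Our algorithms are uniform. Our lower bounds hold for all sufficiently large $n$, even if a different algorithm is used for each $n$.

\paragraph{Labels.}
Following~\cite{KS}, a \emph{labelling of size $\ell$} gives each node a string of at most $\ell$ bits. A \emph{$(T,k,\ell)$-algorithm} consists of quantifiers $Q_1,\dots,Q_k\in\{\exists,\forall\}$ and a deterministic $T$-round algorithm that reads $k$ labellings of size $\ell$ along with the graph. It accepts $G$ if
\[ Q_1z_1\cdots Q_kz_k\colon\ \text{all nodes output $1$ on }(G,z_1,\dots,z_k)\,. \]
All three parameters may depend on $n$. Deterministic algorithms have $k=0$, and \emph{nondeterministic} algorithms have $k=1$ and $Q_1=\exists$. The classes $\clique(T)$ and $\nclique(T)$ contain the problems solved by these two kinds of algorithms in $O(T)$ rounds.

A \emph{$\Sigma_k$-algorithm} has $T=O(1)$ and $k$ alternating quantifiers starting with $\exists$; a \emph{$\Pi_k$-algorithm} starts with $\forall$. The \emph{logarithmic hierarchy} contains the problems that have such an algorithm with $k=O(1)$ and $\ell=O(n\log n)$.

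\paragraph{The problems.}
An instance of $\reach$ has no loops and at most one arc for each ordered pair of nodes. A node sees its incoming and outgoing arcs and their weights. There are $3^6+1=730$ possibilities per ordered pair, so a local input fits in $20n$ bits. In $\reach_\Delta$, the function $\Delta$ is computable, and graphs with a node of out-degree above $\Delta(n)$ are no-instances. In-degrees are unrestricted. Thus $\reach=\reach_{n-1}$, for which $\rho=\Theta(n/\log n)$. Considering $\Delta\le\sqrt n$ and $\Delta>\sqrt n$ separately gives
\begin{equation}\label{eq:rho}
\rho\ge\min\{\Delta/2,\ \sqrt n/\log n\}\,.
\end{equation}

An instance of $\petri$ is an unweighted directed bipartite graph whose sides are called \emph{places} and \emph{transitions}. A node sees its own type and its arcs, which again fits in $20n$ bits. A transition can fire when all its in-neighbours hold a token. It then takes one token from each in-neighbour and gives one to each out-neighbour. The question is whether a single token on place $1$ can be turned into a single token on place $2$, with all other places empty. Both problems are decidable~\cite{Mayr}.

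\paragraph{Undirected inputs.}
The classes of~\cite{KS} formally consist of undirected, unweighted graphs with identifiers. To write an instance of $\reach_\Delta$ in this form, replace node $v$ by nodes $(v,\mathrm{in})$ and $(v,w)$ for $w\in\{-1,0,1\}^6$. Replace an arc $(u,v)$ of weight $w$ by the edge $\{(u,w),(v,\mathrm{in})\}$, and allow up to $729$ further isolated nodes.

Each original node simulates $O(1)$ new nodes, so lower bounds transfer with a constant loss. Our algorithms transfer as well: the nodes $(v,w)$ report their neighbourhoods, and all nodes flag edges of a forbidden type. Hence all our bounds for $\reach_\Delta$, apart from the leading constants, also hold in that setting.

\paragraph{Counter automata.}
A \emph{counter automaton} has finitely many states, including an initial and a final state, and counters that hold non-negative integers. A transition either adds an integer vector to the counters, provided that they remain non-negative, or is a \emph{zero test}, which is available only when a given counter is zero. A \emph{null} transition adds the zero vector. A run is \emph{accepting} if it leads from the initial to the final state, and all counters are zero at both ends.

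We describe automata by programs. A semicolon denotes sequential composition, $\Test\cx$ is a zero test, and $\Loop{P}$ repeats $P$ any number of times, possibly none. A function is \emph{elementarily bounded} if it is at most a fixed-height tower of exponentials. We use two standard simulations~\cite{Min}:
\begin{itemize}
\item A Turing machine can be simulated by an automaton with a fixed number of counters, each update changing at most one counter by $\pm1$, with elementarily bounded slowdown.
\item Such an automaton can be simulated with two counters, by storing its counters as the exponents of distinct primes. Each non-null transition becomes a gadget of constant size that multiplies by a prime, divides by it, or verifies non-divisibility. Null transitions are unchanged, and $O(1)$ states are added at the start and the end. Acceptance is preserved, and a run of length $t$ becomes a run of length $2^{O(t)}$.
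\end{itemize}

\section{A hard function on matrices}\label{sec:hard}

For $1\le D\le m$, let $\X_{m,D}$ be the set of $m\times m$ Boolean matrices with exactly $D$ ones in each row. Its size $N=\binom mD^m$ satisfies
\[ mD\log(m/D)\le\log N\le m^2\,. \]
We identify functions $\X_{m,D}\to\{0,1\}$ with $N$-bit strings by listing the matrices in lexicographic order.

Fix a universal Turing machine that simulates any machine, given a suitable constant prefix of its input, with polynomial slowdown. Define $f$ on $\X_{m,D}$ as the lexicographically first $N$-bit string that no program shorter than $N$ bits prints within $2^{2^m}$ steps. It exists because there are fewer than $2^N$ such programs. By running them all, we can compute $f(M)$ in time elementarily bounded in $m$.

An \emph{embedding with factor $K$} into one of our problems is an algorithm with the following behaviour. Given $M\in\X_{m,D}$ and $n\ge Km$, it runs in time polynomial in $n$ and outputs an $n$-node instance $G_{n,M}$, which is a yes-instance if and only if $f(M)=1$.

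Define the \emph{cost} of a $(T,k,\ell)$-algorithm as
\[ W=Tnb+k(\ell+1)\,, \]
and the cost of a randomised $T$-round algorithm as $W=Tnb$.

\begin{lemma}\label{lem:hard}
Fix an embedding with factor $K$. The following holds for all sufficiently large $n$, for $m=\lfloor n/K\rfloor$ and all $1\le D\le m$. If a $(T,k,\ell)$-algorithm or a randomised algorithm is correct on all $G_{n,M}$ with $M\in\X_{m,D}$, then
\[ W\ge mD\log(m/D)-21n\,. \]
\end{lemma}

\begin{proof}
Let $s=W+20n$. If $s\ge\log N-6\log n$, the claim follows. Suppose instead that $n^62^s<N$; in particular, $s\le n^2$. We construct a short program that prints $f$ on $\X_{m,D}$.

Consider a $(T,k,\ell)$-algorithm first. A label can be written with exactly $\ell+1$ bits, so the input, labels and received messages of a node fit in $s$ bits. For each node and round, tabulate the outgoing messages as a function of this information. Tabulate the outputs likewise, and fill in zeros for situations that never occur. This gives $n(T+1)$ tables with $2^s$ entries of at most $nb$ bits each. Their total size is at most $n(Tnb+nb)2^s\le2n^32^s$.

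The program contains these tables, $O(n^2)$ bits for the parameters and quantifiers, and the constant-size code of the embedding and of an interpreter. For each $M\in\X_{m,D}$ in turn, it builds $G_{n,M}$ and runs the tables on every tuple of labellings. There are at most $2^{nk(\ell+1)}\le2^{n^3}$ tuples. It then evaluates the quantifiers and prints the result, which is $f(M)$.

For a randomised algorithm we use Adleman's argument~\cite{Adl}. Draw $18n^2+1$ independent settings of all the coins. By Hoeffding's inequality, on a fixed instance the majority of the outputs of node $1$ is wrong with probability at most $e^{-n^2}<1/N$. Some choice of settings is therefore correct on all $N$ instances. The program stores the tables for each of these settings and prints majorities.

In both cases, for large $n$ the program has at most $n^62^s<N$ bits and runs for $2^{O(n^3)}$ steps. Since $n<K(m+1)$, this is less than $2^{2^m}$, contrary to the definition of $f$.
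\end{proof}

The definition of $f$ does not refer to any embedding. We are therefore free to build the embeddings from a machine that computes $f$.

\section{From matrices to reachability}\label{sec:embed}

\begin{theorem}\label{thm:embed}
There is a constant $C$ such that, for every fixed integer $L\ge1$, there is an embedding into $\reach$ with factor $C+L$ that maps matrices in $\X_{m,D}$ to graphs of out-degree at most $\lceil D/L\rceil+1$. There is also an embedding into $\petri$ with a constant factor.
\end{theorem}

We keep the matrix separate from the rest of the instance. A \emph{skeleton} $S$ is a counter automaton with distinguished states $p_1,\dots,p_m$ and $q_1,\dots,q_m$, where the $p_i$ have no outgoing transitions. For a matrix $M$, the automaton $S[M]$ is obtained by adding a null transition from $p_i$ to $q_j$ whenever $M_{ij}=1$.

Our skeletons will depend only on $m$ and $D$. We call such a skeleton \emph{small} if it has $O(m)$ states and transitions, its updates have entries of absolute value $O(1)$, and it can be built in time polynomial in $m$. Let
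\[ R_0=2m\qquad\text{and}\qquad R_{j+1}=2^{R_j}\,. \]
All these numbers are even.

\subsection{Reading the matrix}

\begin{lemma}\label{lem:read}
There are a constant $h$ and a small two-counter skeleton $S$ such that, for all $M\in\X_{m,D}$, the automaton $S[M]$ has an accepting run if and only if $f(M)=1$. In that case it has one of length at most $R_h$.
\end{lemma}

\begin{proof}
We start from one fixed automaton, independent of $m$ and $D$. It has counters $\mathsf I$ and $\mathsf J$ among others, and two special states \emph{ask} and \emph{resume}. Given $m$ and $D$ in two of its counters, it proceeds as follows.
\begin{enumerate}
\item It guesses a number and verifies that its binary digits describe a matrix $M'\in\X_{m,D}$ with $f(M')=1$. If not, it gets stuck.
\item It loops over the pairs $(i,j)$ with $M'_{ij}=1$. For each pair it enters \emph{ask} with $(\mathsf I,\mathsf J)=(i,j)$. The loop continues from \emph{resume} with $\mathsf I=\mathsf J=0$. So far, no transition leaves \emph{ask}.
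\item It empties all counters and enters its final state.
\end{enumerate}
Prepend a path of $m+D$ increments that loads $m$ and $D$. Then write $u_0$ for \emph{ask}, and add the following states and transitions for $1\le i,j\le m$:
\[ u_{i-1}\xrightarrow{\ \mathsf I\me1\ }u_i\,,\qquad
u_i\xrightarrow{\ \Test\mathsf I\ }p_i\,,\qquad
q_j\xrightarrow{\ \mathsf J\me1\ }q_{j-1}\,,\qquad
q_0\xrightarrow{\ \Test\mathsf J\ }\text{\emph{resume}}\,. \]

Add the null transitions of $M$, and suppose that a run enters \emph{ask} with $(\mathsf I,\mathsf J)=(i,j)$. It can leave the first path only through $p_i$. It can reach \emph{resume} only by joining the second path at $q_j$. So it can continue exactly when $M_{ij}=1$, and it then has $\mathsf I=\mathsf J=0$ and all other counters unchanged.

An accepting run thus exists if and only if some $M'\in\X_{m,D}$ satisfies $f(M')=1$ and $M'\le M$ entrywise. Both matrices have $mD$ ones, so the last condition means $M'=M$. The run that guesses $M$ has elementarily bounded length.

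Finally, pass to two counters. This leaves the null transitions alone, so the result has the form $S[M]$ for a small skeleton $S$. The run length is still elementarily bounded in $m$, and hence at most $R_h$ for a constant $h$.
\end{proof}

\subsection{Removing the zero tests}

Let $P$ be an automaton with two counters $\cx,\cy$. We define an automaton $\Sim(P)$ without zero tests, using three further counters $\cz,\cd,\ct$. Every update of $P$ is extended to $\cz$ so that it preserves $\cx+\cy+\cz$. Every $\Test\cx$ is replaced by the gadget
\begin{align*}
&\ct\me1;\\
&\Loop{\cy\me1,\ \cx\pe1,\ \cd\me1};\quad \Loop{\cz\me1,\ \cy\pe1,\ \cd\me1};\\
&\Loop{\cy\me1,\ \cz\pe1,\ \cd\me1};\quad \Loop{\cx\me1,\ \cy\pe1,\ \cd\me1}.
\end{align*}
For $\Test\cy$, we exchange $\cx$ and $\cy$.

\begin{lemma}\label{lem:sim}
Start $\Sim(P)$ with $\cx+\cy+\cz=B\ge1$, $\cd=2RB$ and $\ct\le R$.
\begin{enumerate}
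\item A run that ends in a state of $P$ with $\cd=0$ has $\ct=0$ at the end. It induces a valid run of $P$ with exactly $R$ zero tests and the same initial and final values of $\cx,\cy$.
\item If initially $\ct=R$, then every run of $P$ from the given values of $\cx,\cy$ that has exactly $R$ zero tests and keeps $\cx+\cy\le B$ is induced in this way.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum $\cx+\cy+\cz$ never changes. Suppose that the gadget for $\Test\cx$ is entered with values $x,y,z$, and that its loops are repeated $a_1,a_2,a_3,a_4$ times. Non-negativity gives
\[ a_1\le y,\qquad a_2\le z,\qquad a_3\le y-a_1+a_2,\qquad a_4\le x+a_1\,. \]
The decrease of $\cd$ is therefore
\[ a_1+a_2+a_3+a_4\le x+y+a_1+2a_2\le2B-x\,. \]
It equals $2B$ exactly when $x=0$ and $(a_1,a_2,a_3,a_4)=(y,z,z,y)$. In that case the test is correct and the gadget restores $\cx,\cy,\cz$. The other gadget is symmetric.

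The counter $\ct$ allows at most $R$ gadgets. To bring $\cd$ from $2RB$ to zero, a run must use exactly $R$ gadgets and subtract $2B$ in each. This proves (1). For (2), use the repetition counts above in every gadget.
\end{proof}

\begin{lemma}\label{lem:six}
There is a small six-counter skeleton $S'$ without zero tests such that, for all $M\in\X_{m,D}$, the automaton $S'[M]$ has an accepting run if and only if $f(M)=1$.
\end{lemma}

\begin{proof}
Take $S$ and $h$ from Lemma~\ref{lem:read}. Obtain $S^+$ by adding a $\Test\cx$ loop at the final state of $S$. This does not affect acceptance, and if $f(M)=1$, then $S^+[M]$ has an accepting run with exactly $R_h$ zero tests. It remains to set up Lemma~\ref{lem:sim} with $R=R_h$.

We first use five counters and a constant number of zero tests that lie outside all loops. We write these tests as $\mathbf{check}$, and remove them at the end. An increment by $2m$ or $4m$ stands for a path of unit increments.

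\emph{Filling $\ct$.} The program $\mathrm{Fill}_j$ consists of $\ct\pe2m$ followed by $j$ copies of
\begin{align*}
&\cx\pe1;\quad \Loop{\ct\me1;\ \Loop{\cx\me1,\ \cy\pe1};\ \Loop{\cy\me1,\ \cx\pe2}};\\
&\Chk\ct;\quad\Chk\cy;\quad\Loop{\cx\me1,\ \ct\pe1};\quad\Chk\cx.
\end{align*}
One iteration of the outer loop at most doubles $\cx+\cy$. If it starts with $\cy=0$, it can double $\cx$ and end with $\cy=0$. So each copy replaces a value $t$ of $\ct$ by at most $2^t$, and $2^t$ is attainable. Started with $\cx=\cy=\ct=0$, the program $\mathrm{Fill}_j$ thus ends with $\cx=\cy=0$ and $\ct\le R_j$, and it can end with $\ct=R_j$. It does not touch $\cz$ or $\cd$.

\emph{Raising the ratio of $\cd$ to $\cz$.} Say that the counters are \emph{$(j,B)$-ready} if $B\ge1$ and
\[ \cx=\cy=\ct=0,\qquad \cz=B,\qquad \cd=2R_jB\,. \]
Let $\mathrm{Halve}$ be the two-counter automaton
\[ \Loop{\Loop{\cx\me2,\ \cy\pe1};\ \Test\cx;\ \Loop{\cy\me2,\ \cx\pe1};\ \Test\cy}\,, \]
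and let $\mathrm{Stage}_j$ be the following program:
\begin{enumerate}[label=(\alph*)]
\item $\mathrm{Fill}_j$;\quad $\Loop{\cz\me1,\ \cx\pe1}$;\quad $\Chk\cz$;
\item $\Sim(\mathrm{Halve})$;\quad $\Chk\cd$;
\item $\Loop{\cz\me1,\ \cd\pe2}$;\quad $\Chk\cz$;
\item $\Loop{\cx\me1,\ \cz\pe1,\ \cd\pe2}$;\quad $\Chk\cx$.
\end{enumerate}

Consider a run through $\mathrm{Stage}_j$ from $(j,B)$-ready counters. After (a), we have $\cx=B$, $\cy=\cz=0$ and $\ct\le R_j$. By Lemma~\ref{lem:sim}, line (b) performs exactly $R_j$ exact halvings. Hence $B'=B/2^{R_j}$ is a positive integer, and after (b) we have $\cx=B'$, $\cz=B-B'$ and $\cy=\cd=\ct=0$. Lines (c) and (d) then give $\cx=0$, $\cz=B'$ and
\[ \cd=2(B-B')+2B'=2R_{j+1}B'\,. \]
So the counters end up $(j+1,B')$-ready. Conversely, since $R_j$ is even, such a run exists whenever $2^{R_j}$ divides $B$.

\emph{The whole program.} Consider
\begin{align*}
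&\cz\pe1,\ \cd\pe4m;\quad\Loop{\cz\pe1,\ \cd\pe4m};\\
&\mathrm{Stage}_0;\ \dots;\ \mathrm{Stage}_{h-1};\\
&\mathrm{Fill}_h;\quad\Sim(S^+[M]);\quad\Loop{\cz\me1}.
\end{align*}
The first line makes the counters $(0,B_0)$-ready for an arbitrary $B_0\ge1$. After the second line they are $(h,B_h)$-ready for some $B_h$. In an accepting run we have $\cx=\cy=\cd=0$ on leaving $\Sim(S^+[M])$, because the last loop changes only $\cz$. Lemma~\ref{lem:sim} then yields an accepting run of $S^+[M]$, so $f(M)=1$.

If $f(M)=1$, take an accepting run of $S^+[M]$ with exactly $R_h$ zero tests. Choose $B_h\ge1$ that bounds $\cx+\cy$ along it, and put $B_j=2^{R_j}B_{j+1}$ for $j<h$. Starting with this $B_0$, the program can pass every stage, set $\ct=R_h$, follow the chosen run and empty $\cz$.

\emph{Removing the checks.} The checks cut the program into a constant number of blocks, which a run visits in order. For a counter $\mathsf v$, let $\nu_{i,\mathsf v}$ be the number of checks of $\mathsf v$ after block $i$. Add a sixth counter $\cc$. Whenever a transition in block $i$ changes each counter $\mathsf v$ by $\delta_{\mathsf v}$, let it also change $\cc$ by $\sum_{\mathsf v}\nu_{i,\mathsf v}\delta_{\mathsf v}$. Replace the checks by null transitions. By induction along a run, inside block $i$ we have
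\[ \cc=(\text{sum of the checked values at the earlier checks})+\sum_{\mathsf v}\nu_{i,\mathsf v}\,\mathsf v\,. \]
This is non-negative, so $\cc$ never blocks a transition. In the last block the second term vanishes. Thus $\cc$ ends at zero exactly when all the checks would have succeeded.

Neither $\Sim$ nor this last step alters a null transition. The resulting automaton is therefore $S'[M]$ for a skeleton $S'$, which is small because $h$ is constant.
\end{proof}

\subsection{Building the instances}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
We first turn $S'$ into a weighted graph $H$. Replace each transition by a path of at least two and at most $O(1)$ arcs, with weights in $\{-1,0,1\}^6$, along which every counter changes monotonically. The counters are then non-negative along the path if and only if they are non-negative at its ends. Next, for each node of out-degree above two, attach a new path of zero-weight arcs and move its outgoing arcs to distinct nodes of that path.

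The graph $H$ has no loops or parallel arcs, has out-degree at most two, and has at most $Cm$ nodes for an absolute constant $C$. The nodes $p_i$ still have no outgoing arcs. Name the initial and final states $1$ and $2$.

\emph{The instance of $\reach$.} Attach to each $p_i$ a directed path with $L$ new nodes. For each of the $D$ indices $j$ with $M_{ij}=1$, add an arc to $q_j$ from one of these new nodes, using each at most $\lceil D/L\rceil$ times. All the new arcs have weight zero. Add isolated nodes until there are $n$ nodes, which is possible as $n\ge(C+L)m$.

The out-degree is at most $\lceil D/L\rceil+1$. The new arcs allow precisely the moves from $p_i$ to $q_j$ with $M_{ij}=1$, and they leave the counters unchanged. The graph is thus a yes-instance if and only if $S'[M]$ has an accepting run, that is, if and only if $f(M)=1$.

\emph{The instance of $\petri$.} Create a place for each node of $H$ and for each counter. For each arc $(u,v)$ of $H$, create a transition. It takes a token from $u$ and from each counter with update $-1$, and gives a token to $v$ and to each counter with update $+1$.

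We cannot afford a transition for each one in $M$. Instead, add places $r_1,\dots,r_m$, $g_1,\dots,g_D$ and $w$, and the following transitions, written as input places $\to$ output places:
\begin{align*}
\{p_i\}&\to\{g_1\}\cup\{r_j: M_{ij}=1\} &&(1\le i\le m),\\
\{r_j\}&\to\{w\} &&(1\le j\le m),\\
\{g_a,w\}&\to\{g_{a+1}\} &&(1\le a<D),\\
\{g_D,r_j\}&\to\{q_j\} &&(1\le j\le m).
\end{align*}
The net has $O(m)$ nodes, and we pad it with isolated places.

At all times exactly one token, the control token, lies on a node of $H$ or on some $g_a$. Suppose that it leaves $p_i$ while $w$ and all $r_j$ are empty. This puts $D$ tokens on the places $r_j$ with $M_{ij}=1$. Advancing the control token to $g_D$ consumes exactly $D-1$ of them. It can return to $H$ only by consuming the last one from some $r_j$, and it then lands on $q_j$. Every $j$ with $M_{ij}=1$ can be chosen, and afterwards $w$ and all $r_j$ are empty again. The net therefore simulates $S'[M]$ exactly.
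\end{proof}

\section{Round complexity}\label{sec:rounds}

All our lower bounds follow from one trade-off between rounds and labels.

\begin{theorem}\label{thm:cost}
Every $(T,k,\ell)$-algorithm and every randomised algorithm for $\reach_\Delta$ has cost
\[ W=\Omega(\rho\,n\log n)\,. \]
If $\Delta$ is moderate, then $W\ge(1-o(1))\,\rho\,n\log n$. Every such algorithm for $\petri$ has cost $W=\Omega(n^2)$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:hard} to the embeddings of Theorem~\ref{thm:embed}.

For the first claim, take $L=1$ and $D=\min\{\Delta-1,\lfloor m/2\rfloor\}$. The instances have out-degree at most $\Delta$. We have $m=\Theta(n)$, $D=\Theta(\Delta)$ and $m/D\ge\max\{2,m/\Delta\}$. Hence
\[ mD\log(m/D)=\Omega\bigl(n\Delta\log(2n/\Delta)\bigr)=\Omega(\rho\,n\log n)\,. \]
By~\eqref{eq:rho}, the term $21n$ is of lower order.

For moderate $\Delta$, fix any $L$ and take $D=L(\Delta-1)$. For large $n$ this is at most $m=\lfloor n/(C+L)\rfloor$, and the instances again have out-degree at most $\Delta$. Since $\Delta\to\infty$ and $n/\Delta\to\infty$,
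\[ mD\log(m/D)-21n=\Bigl(\frac{L}{C+L}-o(1)\Bigr)\,n\Delta\log(2n/\Delta)\,. \]
Thus $\liminf W/(\rho\,n\log n)\ge L/(C+L)$. The constant $C$ does not depend on $L$, so letting $L$ grow proves the second claim.

For $\petri$, take $D=\lfloor m/2\rfloor$.
\end{proof}

The matching algorithms use a short \emph{code} for each node. For $\reach_\Delta$, the code either lists the outgoing arcs with their weights, or says that there are more than $\Delta$ of them. There are at most $729^\Delta(en/\Delta)^\Delta+1$ possibilities, so all codes can be given a common length
\[ \lambda\le\Delta\log(n/\Delta)+12\Delta\,. \]
Thus $\lambda=O(\rho\log n)$, and $\lambda\le(1+o(1))\rho\log n$ for moderate $\Delta$. For $\petri$, the code is the type and the out-neighbourhood of the node, and $\lambda=n$. As the problems are decidable, a node that knows all the codes can compute the answer.

\begin{theorem}\label{thm:rounds}
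The deterministic and the randomised round complexity of $\reach_\Delta$ are both $\Theta(\rho)$, and both are $(1+o(1))\rho$ if $\Delta$ is moderate. For $\reach$ and $\petri$, both are $\Theta(n/\log n)$.
\end{theorem}

\begin{proof}
All nodes can broadcast their codes in $\lceil\lambda/b\rceil$ rounds. For moderate $\Delta$ the rounding is negligible, since $\rho\to\infty$ by~\eqref{eq:rho}. The lower bounds are Theorem~\ref{thm:cost} with $W=Tnb$.
\end{proof}

\section{Nondeterminism and alternation}\label{sec:labels}

\subsection{Nondeterministic round complexity}

We need the normal form of Korhonen and Suomela~\cite[Theorem~3]{KS} with its exact constant. The proof is theirs, except that the label omits the received messages.

\begin{lemma}\label{lem:normal}
If a problem has a nondeterministic $T$-round algorithm, then it has one with $T$ rounds and labels of $T(n-1)b$ bits.
\end{lemma}

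\begin{proof}
Each node reads its new label as the list of messages to send, and sends them. It outputs $1$ if, for some original label, the original algorithm would send these messages and output $1$, given the node's input and the messages it actually received.

An accepting execution of the original algorithm supplies accepting new labels. Conversely, suppose that all nodes output $1$, and choose a suitable original label at each node. By induction on the rounds, the original algorithm with these labels sends the listed messages. Hence it accepts.
\end{proof}

\begin{theorem}\label{thm:nondet}
The nondeterministic round complexity of $\reach_\Delta$ is $\Theta(\rho)$, and that of $\reach$ and $\petri$ is $\Theta(n/\log n)$. If $\Delta$ is moderate, the following hold for $\reach_\Delta$.
\begin{enumerate}
\item Its nondeterministic round complexity is $(\frac12+o(1))\rho$.
\item For fixed $\varepsilon>0$, every nondeterministic algorithm with at most $(1-\varepsilon)\rho$ rounds has label size at least $(\varepsilon-o(1))\,\rho\,n\log n$.
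\item Every nondeterministic algorithm with $T=(\frac12+o(1))\rho$ rounds has label size at least $(1-o(1))\,Tn\log n$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:normal}, a nondeterministic $T$-round algorithm yields one of cost at most $2Tnb+1$. Theorem~\ref{thm:cost} now gives all the lower bounds on rounds.

For the upper bounds, let $T_0=\lceil\lambda/(2b)\rceil$ and pad each code to $2T_0b$ bits. The label of node~$1$ is a guess of the second half of the code of every other node. During $T_0$ rounds, each node $v\ne1$ sends the first half of its code to node $1$. At the same time, node $1$ sends to $v$ its guess of the second half. Node $v$ outputs $1$ if the guess is right. Node $1$ outputs $1$ if the assembled codes describe a yes-instance. All nodes output $1$ exactly when every guess is right and the input is a yes-instance. One more round makes the outputs unanimous, if desired. This proves (1) and the asymptotic bounds.

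Finally, Theorem~\ref{thm:cost} with $k=1$ gives
\[ \ell+1\ge(1-o(1))\,\rho\,n\log n-Tnb\,, \]
which implies (2) and (3).
\end{proof}

Varying the degree bound covers the whole time hierarchy.

\begin{corollary}\label{cor:hierarchy}
Let $T$ be a computable integer function with $1\le T(n)=O(n/\log n)$.
\begin{enumerate}
\item For some $\Delta$, the deterministic, randomised and nondeterministic round complexities of $\reach_\Delta$ are all $\Theta(T)$.
\item If $T\to\infty$ and $T=o(n/\log n)$, then for some $\Delta$ the problem $\reach_\Delta$ has a nondeterministic algorithm with $(1+o(1))T$ rounds, and every such algorithm has label size at least $(1-o(1))\,Tn\log n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\Delta(n)$ be the least value in $\{2,\dots,n-1\}$ for which $\rho\ge T$. This condition is the integer inequality $(2n)^\Delta\ge n^T\Delta^\Delta$, so $\Delta$ is computable. Passing from $\Delta-1$ to $\Delta$ multiplies $\rho$ by at most $\Delta/(\Delta-1)$, and $\rho=2$ when $\Delta=2$. Hence
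\[ T\le\rho\le\frac{\Delta}{\Delta-1}\,T\,. \]
If no such value exists, put $\Delta=n-1$; then $(n-1)/\log n\le\rho<T=O(n/\log n)$. In both cases $\rho=\Theta(T)$, and (1) follows from Theorems~\ref{thm:rounds} and~\ref{thm:nondet}.

For (2), make the same choice with $2T$ in place of $T$. For large $n$ the first case applies. Since $\rho\le\Delta\le\rho\log n$, the function $\Delta$ is moderate, and so $\rho=(2+o(1))T$. Now apply Theorem~\ref{thm:nondet}.
\end{proof}

\subsection{Label size in the decision hierarchy}

\begin{theorem}\label{thm:alt}
Fix $k\ge2$. If $\Delta\to\infty$, then labels of size $\Theta(\rho\,n\log n)$ are necessary and sufficient for a $\Sigma_k$-algorithm for $\reach_\Delta$, and likewise for a $\Pi_k$-algorithm. For $\reach$ and $\petri$, the size is $\Theta(n^2)$. Moreover, $\reach_\Delta$ belongs to the logarithmic hierarchy if and only if $\Delta$ is bounded.
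\end{theorem}

\begin{proof}
A constant-round algorithm has cost $O(n\log n)+k(\ell+1)$. If $\Delta\to\infty$, then $\rho\to\infty$ by~\eqref{eq:rho}, so Theorem~\ref{thm:cost} gives $\ell=\Omega(\rho\,n\log n)$. For $\petri$ it gives $\ell=\Omega(n^2)$.

The upper bound is the algorithm of~\cite[Theorem~7]{KS}, applied to the codes. The first labelling gives node $1$ a guess of all $n$ codes, which takes $n\lambda$ bits. The second gives it one position in this guess. Malformed labels are read as fixed default values, and further labellings are ignored. In $O(1)$ rounds, node $1$ compares the guessed bit at that position with the true bit and announces a verdict.
\begin{itemize}
\item With quantifiers $\exists\forall$, it accepts if the bits agree and the guess describes a yes-instance.
\item With quantifiers $\forall\exists$, it accepts if the bits differ or the guess describes a yes-instance.
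\end{itemize}
Every wrong guess differs from the truth at some position, so in both cases the outcome is determined by the correct guess.

If $\Delta$ is bounded, then $\reach_\Delta\in\clique(1)$ by Theorem~\ref{thm:rounds}. Otherwise $\rho$ is unbounded by~\eqref{eq:rho}. As Theorem~\ref{thm:cost} holds for all large $n$, it then rules out cost $O(n\log n)$.
\end{proof}

\section{Conclusions}

\paragraph{Easier problems.}
Our proof needs a problem that can express the search for the function $f$. It says nothing about triangle detection, independent sets or other problems in NP, for which the barrier of~\cite{DKO} remains. A more accessible question is how many counters are needed. What is the least dimension in which $\reach$ provably takes $\Omega(n/\log n)$ rounds?

\paragraph{The power of nondeterminism.}
Lemma~\ref{lem:hard} sees only the cost of an algorithm. By Lemma~\ref{lem:normal}, labels need never contribute more to the cost of a nondeterministic algorithm than its messages do. A factor of two is therefore the largest gap that this argument can establish, and $\reach_\Delta$ attains it for moderate $\Delta$. Is there a decision problem of unbounded nondeterministic round complexity for which nondeterminism provably saves a factor of $2+\varepsilon$?

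\end{document}
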